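# MINIMUM DELAY ROUTING WITH NODAL DELAYS ON A FINITE HORIZON: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study adaptive routing in directed networks whose random delays are incurred at the nodes and follow independent Markov chains. Orda, Rom and Sidi solved this problem in polynomial time on an infinite horizon. We show that their finite-horizon version, in which at most $q$ stages are allowed and a slot of waiting counts as a stage, is PSPACE-hard even for chains with at most two states.

For general finite chains we then determine how many additional stages restore tractability. Let $d$ be the largest link delay, written in binary. For fixed $\varepsilon>0$, a polynomial algorithm comes within a factor $1+\varepsilon$ of the best $q$-stage expected delay using $(1+o(1))\,q\ln d/\ln\ln d$ stages, as $d\to\infty$. With $(1-\delta)\,q\ln d/\ln\ln d$ stages, for any fixed $\delta>0$, every constant factor is NP-hard. In terms of $q$ alone, $q(q+1)/2$ stages suffice to lose nothing, whereas with $q^{2-\delta}$ stages even exponential factors are NP-hard.

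## I. INTRODUCTION

A message crossing a dynamic network sees current conditions only at the node where it resides. Its best route is therefore a decision policy, which may depend on everything it has seen. Such policies are usually hard to compute, so it is important to know how far the few tractable cases extend.

Orda, Rom and Sidi [1] modeled this situation by attaching an independent Markov chain to each node. They posed the problem on an infinite horizon and also with a bound $q$ on the number of stages, which guarantees that the travel ends. Their principal positive result concerns *nodal delays*, where the random part of the delay is shared by all links leaving a node. On an infinite horizon the optimal traveler then follows a fixed path, which is found in polynomial time. They did not extend this result to a finite horizon. Their NP-hardness proofs use delays that are not nodal, and their approximation algorithm needs bounded delays and very rapidly converging chains.

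The closest lower bounds concern the Canadian traveler problem [2,3], which Fried et al. [4] proved PSPACE-complete; see [5] for a recent finite-horizon consequence. These bounds rely on one link of a node being blocked while another is open, which nodal delays exclude. In a different congestion model, Das and Martel [6] proved NP-hardness when revisits are forbidden. Limits on waiting in deterministic time-dependent networks are studied in [7]. Bruyère et al. [8] minimize an expected length subject to a worst-case guarantee. Their algorithm is pseudo-polynomial for an explicitly listed state space, whereas the joint state space here is exponential.

In this paper we show that the nodal solution of [1] cannot be carried over to a finite horizon, and we measure by how much it fails. The exact problem is PSPACE-hard even with two-state chains. We therefore allow an algorithm $\sigma q$ stages and compare its expected delay with that of the best $q$-stage policy. For general finite chains and delays written in binary, the problem changes character at
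$$\sigma=\frac{\ln d}{\ln\ln d},$$
and the leading constant 1 is exact. Above this value, for large $d$, a fixed path comes within $1+\varepsilon$ of the optimum. Below it, no constant factor can be achieved in polynomial time unless P = NP. The NP-hardness results apply both with and without memory.

Several tools are borrowed. The layout of our reductions, a variable section followed by an examination of the clauses, is that of [4]. Retreating to a safe route after bad luck appears in the introductory example of [8]. Our algorithm uses a price search familiar from bicriteria optimization [9] and a tail bound familiar from randomized rounding [10]. The main new step is to obtain hardness when all links of a node behave alike and the traveler has many spare stages.

Section II describes the model. Section III formulates the problem and states the lower bounds. Section IV compares arbitrary policies with fixed paths, and Section V gives the algorithm that meets the threshold. The longer proofs are deferred to the Appendix.

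## II. THE MODEL

We use the nodal model of [1]. The network is a directed graph $G(V,B)$ with a source $v_s$ and a different destination $v_d$. Time is slotted. Each node $u$ has a finite irreducible Markov chain with known transition probabilities $p^u_{jj'}$, which makes one transition per slot. The chains are independent and start in their steady states.

A traveler who leaves $u$ on link $(u,v)$ while $u$ is in state $j$ arrives $d_u(j)+d_{uv}$ slots later. The *nodal delay* $d_u(j)$ and the *length* $d_{uv}$ are nonnegative integers with a positive sum. We denote the largest such sum by $d$. A node is *plain* if it has a single state, with nodal delay 0.

The traveler measures only the state of his current node. In one *stage* he either traverses a link or waits for one slot. A *policy* chooses each move as a function of the history. It is *memoryless* if it uses only the current node, its state and the stage number. A *$q$-stage policy* reaches $v_d$ within $q$ stages with probability 1, and $D_q$ is the least expected delay of such a policy. We assume that some path to $v_d$ has at most $q$ links, so that $1\le D_q\le qd$. The bound $q$ is written in unary, and delays and rational probabilities are written in binary.

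Under a fixed policy, a history is an intersection of events of the form "node $u$ is in state $j$ at slot $\tau$". Given a history, the chains are therefore still independent. Each evolves from its last measured state, and a chain that was never measured is in its steady state. We use this fact throughout.

## III. PROBLEM FORMULATION AND TRACTABILITY ANALYSIS

We first show by an example why a stage bound forces the traveler to return to nodes. The example uses a chain that describes outages announced in advance.

An *outage chain* has integer parameters $T\ge0$ and $W,N,H\ge1$, and a probability $r>0$. Its states are $0,1,\dots,L$, where $L=T+W+N$, and we require $rL\le\frac12$. From state 0 it moves to state 1 with probability $r$ and otherwise stays. From any other state it moves to the next one, and from $L$ to 0. The chain is irreducible and aperiodic.

State 0 is *idle*, states $1,\dots,T$ are *warnings*, and the remaining states form the *outage*. The first $N$ outage states are *early*. The nodal delay is $H$ during the outage and 0 otherwise.

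**Lemma 1:** An outage chain has the following properties.

1. If it is idle at slot $\tau$, it is not in outage at slots $\tau,\dots,\tau+T$.
2. In steady state, or at any slot after being idle, it is non-idle with probability at most $rL$.
3. In steady state, or at least $T+N$ slots after being idle, it is in an early state with probability at least $Nr/2$.
4. Waiting for an outage to end takes at most $W+N$ slots. From an early state it takes more than $W$ slots.

**Proof:** Properties 1 and 4 are immediate. The chain is in state $i\ge1$ at slot $\tau$ exactly when it was idle at slot $\tau-i$ and then moved to state 1. Each non-idle state thus has probability at most $r$, which gives property 2. In the situation of property 3, the chain is idle at slot $\tau-i$ with probability at least $1-rL\ge\frac12$, for every $i\le T+N$. Each early state then has probability at least $r/2$. □

```
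v_s <--> u_1 <--> u_2 <--> ... <--> u_k ---> v_d
 |                                            ^
 +----------------- length C -----------------+
```
*Figure 1: Advantage of retreating. Unmarked links have length 1.*

In Figure 1, let $q=4k+1$ and $C\ge2q$. The source is plain. Each $u_i$ has an outage chain with $W=N=k$, $T=q$, $r=1/(2kC)$ and $H=C(4C)^k$.

Let the traveler advance until he meets a non-idle node. There he waits out the outage, if there is one, walks back to $v_s$ and takes the long link. The nodes behind him were recently idle, so they cannot stop him. He uses at most $q$ stages, and his expected delay is at most $q+krLC\le2q$.

A traveler who never returns to a node must either take the long link or pass all of $u_1,\dots,u_k$. In the latter case he finds all of them in early states with probability at least $(4C)^{-k}$. If he has only $k^2$ stages, he must then pay $H$. Either way his expected delay is at least $C$, which is arbitrary. Thus fixed paths lose an unbounded factor even when given $(q-1)^2/16$ stages.

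We now define the problems. The first two are from [1].

- *QDM.* Find a $q$-stage policy of least expected delay.
- *QMDM.* Do the same among memoryless policies.
- *$(\sigma,\rho)$-routing.* Find a $\lfloor\sigma q\rfloor$-stage policy whose expected delay is at most $\rho D_q$. We call $\sigma$ the *stretch*.

We say that $(\sigma,\rho)$-routing is NP-hard if, given a network, $q$ and a number $b$, it is NP-hard to distinguish the following cases:

- Some *memoryless* $q$-stage policy has expected delay at most $b$.
- *Every* $\lfloor\sigma q\rfloor$-stage policy has expected delay greater than $\rho b$.

Such a statement covers QDM and QMDM together.

Consider first the exact problem. A nodal state cannot favor one outgoing link directly. It can, however, force the traveler to spend a stage, after which he can afford only a branch with fewer links. This lets chance steer him.

**Theorem 1:** For networks with nodal delays, deciding whether $D_q\le b$ is PSPACE-hard, even if every chain is irreducible and aperiodic and has at most two states.

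**Proof:** See the Appendix. □

That mechanism depends on the traveler having no spare stages. Our main lower bound builds on Figure 1 instead. The traveler selects a truth assignment by walking through rows of nodes, and he thereby learns that those rows are safe for a while. He can risk entering a clause only if one of its literals offers a safe retreat. With many spare stages he might hope to inspect both literals of each variable in successive tours. A slow link prevents this, since whatever he learned in one tour has expired by the end of the next.

**Lemma 2:** Let $\varphi$ be a 3-CNF formula with $\nu$ variables and clauses in total, and let $k,g,\rho$ be positive integers. In time polynomial in $\nu,k,g$ and $\log\rho$, one can construct a network of plain nodes and outage chains with the following properties. Its number of nodes $N$ depends only on $\varphi$ and $k$. With $q=(g+3)N$,
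$$N\le4\nu k,\qquad e^k\le d\le(80\rho q)^{k+1}.$$

(a) If $\varphi$ is satisfiable, some memoryless $q$-stage policy has expected delay at most $4q$ and never takes more than $13\rho q$ slots.

(b) If a $kgN$-stage policy has expected delay less than $5\rho q$, then $\varphi$ is satisfiable. A satisfying assignment can be read from the travel that the policy performs when all chains stay idle.

**Proof:** See the Appendix. □

**Theorem 2:** Fix $0<\delta<1$ and a positive integer $\kappa$. For networks with nodal delays and irreducible aperiodic chains, $(\sigma,\rho)$-routing is NP-hard in each of the following cases.

(a) $\sigma=(1-\delta)\ln d/\ln\ln d$, and $\rho$ is any constant.

(b) $\sigma=q^{1-\delta}$ and $\rho=2^{|V|^\kappa}$.

(c) $\sigma$ is any constant and $\rho=|V|^\kappa$, even if $d$ is bounded by a polynomial in $|V|$ (which depends on $\sigma$ and $\kappa$).

**Proof:** See the Appendix. □

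The chains in Theorem 2 have $O(q)$ states, and in cases (a) and (b) the delays are superpolynomial in $|V|$. By Lemma 2(b), the theorem also excludes, unless P = NP, a polynomial procedure that merely produces the moves of such a policy without evaluating it.

## IV. ROUTING ON A FIXED PATH

A fixed path cannot compete with an adaptive policy under a bound on the stages. We now show that it can compete when each stage is instead charged a price $\mu\ge0$.

A *departure rule of length $h$* at node $u$ chooses a waiting time $\theta\in\{0,\dots,h-1\}$, using only the states of $u$ seen since arrival. If the state at departure is $j$, its cost is $\theta+d_u(j)+\mu(\theta+1)$. Let $w_u(h)$ be the least expected cost when $u$ is in steady state on arrival. It is the steady-state average of $f_h(j)$, where
$$f_1(j)=\mu+d_u(j),\qquad f_{h+1}(j)=\mu+\min\Big[d_u(j),\;1+\sum_{j'}p^u_{jj'}f_h(j')\Big].$$
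Note that $w_u(h)$ is nonnegative and nonincreasing in $h$.

The *weight* of a path $(v_0,\dots,v_l)$ from the source to the destination, with $l\le q$, is
$$\sum_{i=0}^{l-1}\big[w_{v_i}(q-i)+d_{v_iv_{i+1}}\big].$$
Let $MW(\mu)$ be the minimum weight. It is computed in polynomial time by a shortest path calculation on pairs (node, position). Deleting a cycle removes positive terms and increases no other term, so a minimum-weight path is simple.

**Lemma 3:** For every $\mu\ge0$, $\;MW(\mu)\le D_q+\mu q$.

**Proof:** The argument is of the type used for Wald's identity. Run an optimal $q$-stage policy. For each visited node $u\ne v_d$, let $n_u$ be the number of stages used before the first arrival at $u$. Let $Y_u$ be the cost, as defined above, of that first stay. Call a link *new* if its traversal brings the traveler to a node for the first time. In every realization,
$$\text{delay}+\mu q\;\ge\;\sum_{u\text{ visited},\,u\neq v_d}Y_u+\sum_{(u,v)\text{ new}}d_{uv}.\tag{1}$$

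Condition on a history that ends with the first arrival at $u$, before $u$ is measured. The chain of $u$ is in steady state, and nothing else is measured until the traveler leaves. His first stay is therefore governed by a departure rule of length $q-n_u$. Hence replacing each $Y_u$ by $w_u(q-n_u)$ does not increase the expectation of the right side of (1).

In every realization the new links form a tree rooted at the source. The tree contains a path $(v_0,\dots,v_l)$ to the destination, with $l\le q$ and $n_{v_i}\ge i$. By monotonicity, $w_{v_i}(q-n_{v_i})\ge w_{v_i}(q-i)$. After the replacement, the right side of (1) is thus at least the weight of this path, and so at least $MW(\mu)$. Taking expectations proves the lemma. □

The *Path Policy* for $\mu$ follows a minimum-weight path and uses at $v_i$ an optimal rule of length $q-i$. Let $S_i$ be the number of stages it spends at $v_i$, including the departure. Each node is in steady state on arrival, whatever happened earlier. Hence the $S_i$ are independent, $1\le S_i\le q-i$, and
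$$E[\text{delay}]+\mu\sum_iE[S_i]=MW(\mu).\tag{2}$$

Once a simple path and a bound $Q$ are fixed, the best $Q$-stage policy that only waits or advances along the path is found by backward recursion on triples (node, state, stage). Indeed, past nodes no longer matter, and future nodes are in steady state. This policy is memoryless, and the recursion also gives its expected delay. We call it the *best $Q$-stage policy on the path*.

**Theorem 3:** For networks with nodal delays, a memoryless $q(q+1)/2$-stage policy with expected delay at most $D_q$ can be found in polynomial time.

**Proof:** Take $\mu=0$. The Path Policy uses at most $\sum_i(q-i)\le q(q+1)/2$ stages. By (2) and Lemma 3, its expected delay is at most $D_q$. The best $q(q+1)/2$-stage policy on its path is no worse. □

By Theorem 2(b), the exponent 2 cannot be lowered unless P = NP. For fixed paths, Figure 1 shows unconditionally that the order $q^2$ is needed.

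It matters that waiting consumes the limited resource. If only link traversals were limited to $q$, the proof of Lemma 3, with $\mu=0$ and rules of unrestricted length, would show that a fixed path is optimal. On the other hand, the difficulty persists if the stage bound is replaced by a deadline.

**Corollary:** In a network with nodal delays, let $D$ be the least expected delay among policies that arrive within $\Theta$ slots with probability 1. Assume that such a policy exists and that $\Theta$ is written in unary. A policy with expected delay at most $D$ and deadline $2|V|\Theta$ can be found in polynomial time. For fixed $\rho\ge1$ and $0<\delta<1$, achieving expected delay $\rho D$ with deadline $|V|^{1-\delta}\Theta$ is NP-hard.

**Proof:** Call a departure rule *admissible* if $\theta+d_u(j)\le\Theta$ with probability 1. Delete the links longer than $\Theta$ and the nodes other than $v_d$ that have no admissible rule. Weight each node by the least expected cost of an admissible rule, with $\mu=0$; this is again a backward recursion. A policy that meets the deadline uses only the remaining links and admissible rules. The proof of Lemma 3 therefore gives a simple path of weight at most $D$, and each of its hops takes at most $2\Theta$ slots.

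For the lower bound, we may take $\rho$ to be an integer. Apply Lemma 2 with $g=1$ and $k=\nu^{\lceil1/\delta\rceil}$, and put $\Theta=13\rho q=52\rho N$. For large $\nu$ we have $N^{1-\delta}\le4k^{1-\delta^2}\le k/(52\rho)$, so the relaxed deadline is at most $kN$. Every stage takes at least one slot, so a policy that meets this deadline is a $kN$-stage policy. □

## V. A NEAR-OPTIMAL SOLUTION

We now match Theorem 2(a). We choose a price that has little effect on the delay but keeps the expected number of stages proportional to $q$. Since no node consumes more than $q$ stages, a large excess requires many independent long waits. Once this has probability below about $\varepsilon/d$, the traveler can afford to stop waiting whenever it occurs.

Given a rational $0<\varepsilon\le1$, let $\eta=\varepsilon/5$ and $A=1+1/\eta$. Let $t$ be the least positive integer such that
$$(3A/t)^t\le\eta/d.\tag{3}$$
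Then $t>3A$ and $t=O(1/\varepsilon+\log d)$.

**Stage Pricing Algorithm:**

1. $\mu\leftarrow\eta/q$.
2. Compute $MW(\mu)$ and a minimum-weight path.
3. If $MW(\mu)>A\mu q$, then set $\mu\leftarrow2\mu$ and go to step 2.
4. Output the best $(t+1)q$-stage policy on the path.

**Theorem 4:** For networks with nodal delays, the Stage Pricing Algorithm solves $(t+1,\,1+\varepsilon)$-routing with a memoryless policy, in time polynomial in the input size and $1/\varepsilon$. The stretch depends only on $d$ and $\varepsilon$. For fixed $\varepsilon$ and $d\to\infty$,
$$t+1=(1+o(1))\frac{\ln d}{\ln\ln d}.$$

**Proof:** If the price is doubled in step 3, then Lemma 3 gives $A\mu q<D_q+\mu q$, that is, $\mu q<\eta D_q$. Initially $\mu q=\eta\le\eta D_q$. Thus $\mu q\le2\eta D_q$ at all times. Since $D_q\le qd$, there are at most $\log_2(2qd)$ doublings, and the running time is polynomial.

Consider the Path Policy for the final price. Let $D'$ be its expected delay and $l$ its number of links. By (2), Lemma 3 and the stopping condition,
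$$l\le D'\le(1+2\eta)D_q,\qquad\sum_iE[S_i]\le Aq.$$
The variables $Z_i=S_i/q$ are independent and lie in $[0,1]$. By convexity, $E[(t/A)^{Z_i}]\le\exp\big((t/A-1)E[Z_i]\big)$. Markov's inequality and (3) give
$$\Pr\Big\{\sum_iS_i\ge tq\Big\}\le e^{t-A}(A/t)^t\le\eta/d.$$

Modify the Path Policy so that it never waits after $tq$ stages have been used. The result is a $(t+1)q$-stage policy. It departs from the Path Policy with probability at most $\eta/d$, and the remainder of its travel then takes at most $ld$ slots. Its expected delay is therefore at most
$$D'+\eta l\le(1+\eta)(1+2\eta)D_q\le(1+\varepsilon)D_q.$$
The output of step 4 is no worse.

Finally, (3) reads $t\ln(t/3A)\ge\ln(d/\eta)$. For a constant $\beta>0$ and $t\sim\beta\ln d/\ln\ln d$, its left side is $(\beta+o(1))\ln d$. This gives the asymptotic value of $t$. □

No assumption on the convergence rate of the chains was needed. Theorems 2(a) and 4 together give the threshold stated in the Introduction.

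## VI. CONCLUSION

For nodal delays, the finite-horizon problem is hard although the infinite-horizon problem is easy. A price per stage preserves the fixed-path structure, whereas a strict bound forces the traveler to prepare routes of retreat. A stretch of $(1+o(1))\ln d/\ln\ln d$ removes the need for them, up to a factor $1+\varepsilon$. Unless P = NP, no polynomial algorithm improves the leading constant, even with memory and any constant loss in delay.

Two questions remain. Theorem 2 uses chains with many states, so the threshold for two-state chains may be smaller. Also, when $d$ is polynomial in $|V|$, we exclude every constant stretch but do not match the upper bound $O(\log|V|/\log\log|V|)$.

## APPENDIX

### Proof of Theorem 1

We reduce from the truth of a quantified 3-CNF formula $\Phi$, which is PSPACE-complete [11]. Its variables are $x_1,\dots,x_n$, in order of quantification, and its clauses are $F_1,\dots,F_c$.

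*The network.* A random node is either *open*, with nodal delay 0, or *closed*, with nodal delay $H$. A closed node always opens in the next slot. An open *blinker* always closes in the next slot, and an open *sentry* closes with probability $p$. Blinkers are periodic; we remove this at the end. Unless stated otherwise, nodes are plain and links have length 1.

A *fork* has two branches leaving the same node. The *short* branch is one link of length 3. The *long* branch consists of two links of length 1.

There are nodes $a_0=v_s,a_1,\dots,a_n$. Each of the literals $x_i,\bar x_i$ is a blinker with a link to a node $b_i$. A fork leaves $b_i$, and both its branches end at $a_i$.

- If $x_i$ is existential, $a_{i-1}$ has a link to each of the two literals.
- If $x_i$ is universal, $a_{i-1}$ is a blinker with a fork. Its short branch ends at $x_i$ and its long branch at $\bar x_i$.

From $a_n$ a line runs through sentries $s_1,\dots,s_c$, and four more links lead from $s_c$ to $v_d$.

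Call the source-destination paths described so far *main routes*. Each meets $K$ blinkers and $K$ forks alternately, where $K$ is $n$ plus the number of universal variables. Let $q$ be the number of links on a main route that uses only long branches. Let $R_j=c-j+4$ be the number of its links after $s_j$.

We add two kinds of *side routes*. Each literal has an *exit* to $v_d$, a link of length $C$. From $s_j$ to each literal of $F_j$ there are two *return paths* through new nodes. Each has $R_j-2$ links of positive length, and their total lengths are $C$ and $C+1$. The constants are
$$J=q+K,\quad\gamma=2^{-K},\quad C=\frac{4(J+1)}{\gamma},\quad p=\frac{\gamma}{24Cq},\quad H=(J+1)(2/p)^q.$$
All have polynomially many bits.

*If $\Phi$ is true, then $D_q\le J+\gamma/8$.* The traveler waits at a blinker exactly when it is closed. He takes the short branch of the following fork exactly when he has waited. He chooses existential literals by a winning strategy, treating visited literals as true. Every wait is offset by a short branch, so he reaches $s_j$ with $R_j$ stages left.

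At the first closed sentry, if there is one, he waits one slot and returns to a visited literal of its clause. He knows the phase of that blinker and chooses the return path on which he will find it open. He then takes its exit. This uses $1+(R_j-2)+1=R_j$ stages.

Each closed blinker adds 2 slots to the delay, and on average $K/2$ of them are closed. A closed sentry is met with probability at most $qp$ and adds at most $3C$ slots. The expected delay is at most $J+3Cqp=J+\gamma/8$.

*If $\Phi$ is false, then $D_q\ge J+\gamma/2$.* Suppose that a $q$-stage policy has a smaller expected delay.

Given any history, the probability that the next measurement of a sentry is "closed" is either 0 or in $[p(1-p),p]$. For a blinker it is $0$, $\frac12$ or $1$. Every possible history thus has probability at least $(p/2)^q$. By the choice of $H$, the policy never departs from a closed node.

For $\omega\in\{0,1\}^K$, consider the travel in which all measurements of sentries are "open", and the $h$-th blinker is closed on arrival exactly when $\omega_h=1$. Follow it until it ends or enters a side route. This history has probability at least $\gamma(1-pq)\ge\gamma/2$. Since $C\gamma/2>J+1$, it enters no side route. We obtain $2^K$ disjoint events.

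Let $z_h(\omega)=1$ if the $h$-th fork is passed by its short branch, and $z_h(\omega)=0$ otherwise. It depends only on $\omega_1,\dots,\omega_h$. Let $y(\omega)$ be the number of waits, and let $|\cdot|$ count the ones in a vector. The travel has $q-|z|+y$ stages and delay $q+|z|+y$. Every closed blinker forces a wait, so
$$|z|\ge y\ge|\omega|.$$
The average of $q+2|\omega|$ is $J$. If $|z|>|\omega|$ for even one $\omega$, the expected delay would be at least $(1-pq)(J+\gamma)>J+\gamma/2$. Hence $|z|=y=|\omega|$ for every $\omega$.

It follows that $z=\omega$. Otherwise, let $h$ be the first index where they differ. If $z_h=1$, changing all later entries of $\omega$ to 0 gives $|z|>|\omega|$. If $z_h=0$, changing them to 1 gives $|z|<|\omega|$.

Thus $\omega$ dictates the universal literals. Fix to 0 the entries of $\omega$ that belong to literal blinkers. The policy's remaining choices form a strategy for the existential player. Since $\Phi$ is false, there are an $\omega$ and a clause $F_j$ such that travel $\omega$ visits no literal of $F_j$.

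That travel reaches $s_j$ with exactly $R_j$ stages left. With positive probability $s_j$ is instead found closed, and the traveler must wait. Every path from $s_j$ to $v_d$ has at least $R_j-1$ links, and equality requires a return path followed by an exit. So he cannot wait again, and he must enter either $s_{j+1}$ or a literal of $F_j$. That node has never been measured and is closed with positive probability. He must then depart from a closed node, a contradiction.

*Aperiodicity.* Let an open blinker close with probability $1-\xi$ instead of 1. Its steady state changes by at most $\xi$ in total variation. The old and new networks can therefore be coupled to agree during slots $0,\dots,qd$, except with probability at most $|V|(qd+1)\xi$.

A $q$-stage policy for either network extends to the other: after an impossible measurement, it follows a path with fewest links. All delays are at most $qd$, so $D_q$ changes by at most $qd\,|V|(qd+1)\xi$. Choose $\xi$ to make this equal to $\gamma/16$. Then $\Phi$ is true exactly when $D_q\le J+\gamma/4$. □

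### Proof of Lemma 2

Let $\varphi$ have variables $x_1,\dots,x_n$ and clauses $F_1,\dots,F_c$, so that $\nu=n+c$.

*The network.* The nodes $a_0=v_s,a_1,\dots,a_n$ and $v_d$ are plain. Links have length 1 unless stated otherwise.

1. Each of the two literals of $x_i$ has a *row* of $2k-1$ nodes, with consecutive nodes linked in both directions. One-way links lead from $a_{i-1}$ to its first node and from its last node to $a_i$. Its first node also has an *exit* to $v_d$, a link of length $C$.
2. Each clause has a row of $k$ nodes. These rows are concatenated into a one-way *clause line*, whose last node has a link to $v_d$.
3. A one-way *bridge* of length $2q$ leads from $a_n$ to the first node of the clause line.
4. Every node in the row of a clause has a one-way link to the middle node of the row of each literal of that clause.

The number of nodes is $N=2n(2k-1)+ck+n+2\le4\nu k$. Set
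$$W=gN,\quad q=W+3N,\quad C=10\rho q,\quad r=\frac1{4NC},\quad H=C(8C)^k.$$
Every row node has an outage chain with these values of $W,N,H$ and $r$. Literal nodes have $T=3q$, and clause nodes have $T=0$. In both cases $L\le4q\le C$, so $rL\le\frac12$. The largest delay is $d=H+C$, which lies between $e^k$ and $(8C)^{k+1}$.

*Part (a).* Fix a satisfying assignment. Let $R$ be the route through the rows of the true literals, the bridge and the clause line. The traveler follows $R$ as long as every row node he reaches is idle.

At the first non-idle node he waits out the outage, if there is one, and then *retreats*. From a literal node he walks back to the first node of its row and exits. From a clause node he moves to the middle of the row of a fixed true literal of that clause, and then does the same.

The advance takes at most $N$ stages, the wait at most $W+N$, and the retreat at most $N$. The total is at most $q$. As long as no nodal delay has been paid, every departure takes place by slot $3q$, since each earlier stage other than the bridge takes one slot. Every row node entered during the retreat is a literal node that was idle during the advance. By Lemma 1(1), it is not in outage by slot $3q$. By induction along the travel, no nodal delay is ever paid.

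The delay is therefore at most $3q$ without a retreat, and at most $3q+C\le13\rho q$ with one. By Lemma 1(2), a retreat occurs with probability at most $N\cdot r\cdot4q=q/C$. The expected delay is at most $4q$.

The same travel is produced by the following memoryless rule. Advance if the stage number equals the position of the current node on $R$ and the node is plain or idle. Otherwise, wait if the node is in outage, and take its retreat link if it is not.

*Part (b).* Consider a $kW$-stage policy with expected delay less than $5\rho q=C/2$. Its *quiet travel* is the one it performs when all outage chains stay idle. Every finite part of this travel has positive probability, so it reaches $v_d$ within $kW$ stages.

All outage chains are idle throughout slots $0,\dots,C$ with probability at least $1-Nr(4q+C)\ge\frac12$. If the quiet travel took $C$ slots or more, the expected delay would be at least $C/2$. Hence it takes fewer than $C$ slots. In particular it uses no exit, and each of its initial parts has probability at least $\frac12$.

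The quiet travel therefore crosses the bridge at least once. After the last crossing it runs through the whole clause line, because from a literal row $v_d$ can be reached only by an exit or by the bridge.

Let $\Lambda$ be the set of literals whose rows it visits after the next-to-last crossing, or from the start if there is only one crossing. Apart from the exit, the only link leaving a row of the variable $x_i$ leads to $a_i$. From there, no row of $x_i$ can be reached without crossing the bridge. Thus $\Lambda$ contains at most one literal of each variable. We show that it meets every clause, which proves (b).

Suppose that a clause $F$ has no literal in $\Lambda$. Let $U$ consist of the row of $F$ and the rows of its literals. Let $\mathcal H$ be the history of the quiet travel up to its last arrival at the first node of the row of $F$, before that node is measured. Let $\tau$ be the slot of this arrival.

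All measurements of nodes of $U$ in $\mathcal H$ found them idle, and all are old:

- A measurement of a literal node of $U$ preceded two crossings of the bridge. It was made at least $4q\ge3q+N$ slots before $\tau$.
- A measurement of a clause node of $U$ preceded the last crossing. It was made at least $2q\ge N$ slots before $\tau$.

Now condition on $\mathcal H$ and let the travel continue at random. By Lemma 1(3), when a node of $U$ is entered for the first time from slot $\tau$ on, it is in an early state with conditional probability at least
$$\frac{Nr}{2}=\frac1{8C},$$
whatever has been measured at other nodes.

The traveler must enter at least $k$ distinct nodes of $U$ before leaving $U$. Indeed, a link that leaves $U$ starts at the last node of the row of $F$ or at an end of a literal row. To reach the former, he passes all $k$ nodes of the row of $F$. To reach the latter, he passes the $k$ nodes from the middle of a literal row to its end.

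With conditional probability at least $(8C)^{-k}$, the first $k$ distinct nodes he enters are all found in early states. By Lemma 1(4), waiting out all these outages takes more than $kW$ stages. On this event he must therefore depart during an outage and pay $H$. The expected delay is at least
$$\tfrac12\,(8C)^{-k}H=C/2,$$
a contradiction. □

### Proof of Theorem 2

Apply Lemma 2 with $b=4q$. A satisfiable formula gives a memoryless $q$-stage policy with expected delay at most $b$. For an unsatisfiable formula, every policy with stretch at most
$$\sigma_0=\frac{kg}{g+3}$$
has expected delay at least $5\rho q>\rho b$. It remains to choose $k$ and $g$ so that $\sigma\le\sigma_0$. We may assume that $\nu$ is large, and that constant values of $\rho$ and $\sigma$ are integers.

(a) Take $g=\lceil6/\delta\rceil$ and $k=\nu^a$ with $a=\lceil3/\delta\rceil$. As $\nu\to\infty$,
$$\ln d\le(k+1)\ln\big(320\rho(g+3)\nu k\big)=(1+1/a+o(1))\,k\ln k.$$
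Also $\ln\ln d\ge\ln k$. For large $\nu$ we therefore have $\ln d/\ln\ln d\le(1+\delta/2)k$, and
$$\sigma\le(1-\delta)(1+\delta/2)k\le(1-\delta/2)k\le\sigma_0.$$

(b) Take $g=1$, $k=\nu^{\lceil1/\delta\rceil}$ and $\rho=2^{N^\kappa}$. This choice is legitimate because $N$ does not depend on $\rho$, and $\log\rho$ is polynomial in $\nu$. Then $q=4N\le16k^{1+\delta}$, so for large $\nu$,
$$q^{1-\delta}\le16k^{1-\delta^2}\le k/4=\sigma_0.$$

(c) Take $g=3$, $k=2\sigma$ and $\rho=N^\kappa$. Then $\sigma_0=\sigma$ and $d\le(480N^{\kappa+1})^{2\sigma+1}$. □
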